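# Linear, Quadratic, Cubic: Worst-Case Stopping Times of the Crammer–Singer Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [8] proved asymptotic convergence of the decomposition method of Crammer and Singer for multi-class SVM, in which each iteration re-optimizes the example that most violates the optimality condition. We determine how long this method can take to stop. Consider $l$ examples, a fixed number $r$ of classes, a fixed tolerance in $(0,1]$, and positive semidefinite kernels with $1/c\le CK_{ii}\le c$, where $C$ is the penalty parameter. For all sufficiently large $l$ and $c$, the worst-case number of exact iterations from the zero vector is $\Theta(cl)$ for two classes, $\Theta(cl^2)$ for three, and $\Theta(cl^3)$ for four or more. The lower bounds assume that the tie at the zero vector is resolved in favor of the first example. The objective keeps a constant relative error during the slow runs. Hence, with four classes, selecting the largest violation can take order $l^2$ times as many iterations as random selection to reach a fixed relative accuracy.

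**Keywords**

Decomposition methods, multi-class support vector machines, stopping criteria, iteration complexity, lower bounds

## I. Introduction

Let $x_1,\dots,x_l$ be nonzero vectors in a feature space, with labels $y_i\in\{1,\dots,r\}$ and kernel matrix $K_{ij}=\langle x_i,x_j\rangle$. The multi-class SVM of Crammer and Singer [1] has the dual problem

$$
\begin{aligned}
\min_\alpha\quad & f(\alpha)=\frac12\sum_{i,j}K_{ij}\alpha_i^T\alpha_j+\sum_i\bar e_i^T\alpha_i\\
\text{subject to}\quad & \sum_{m=1}^r\alpha_i^m=0,\quad \alpha_i\le Ce_{y_i},\quad i=1,\dots,l.
\end{aligned}\tag{1}
$$

Here $e_m$ is the $m$th unit vector of $\mathbb R^r$, and $\bar e_i$ has a zero in position $y_i$ and ones elsewhere. Write $f^*$ for the optimal value. The linear term is at least $-Cl$, so $f(0)-f^*\le Cl$.

The vector $p_i=Ce_{y_i}-\alpha_i$ distributes a *mass* $C$ over the classes. At $\alpha=0$ all of this mass is on the label. We call the partial derivatives of $f$ *scores*:

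$$
g_i^m=\bar e_i^m+\langle x_i,w_m\rangle,\qquad w_m=\sum_j\alpha_j^mx_j. \tag{2}
$$

The Karush-Kuhn-Tucker (KKT) condition allows mass only on classes of highest score. Its violation at example $i$ is

$$
\psi_i=\max_m g_i^m-\min_{m:\,p_i^m>0}g_i^m .
$$

The decomposition method of [1], [3] selects an example with the largest $\psi_i$ and minimizes $f$ over $\alpha_i$. It stops when

$$
\max_i\psi_i<\epsilon, \tag{3}
$$

which is criterion (38) of [8]. Adding $\Delta$ to $p_i$ has the effect

$$
w_m\leftarrow w_m-\Delta^mx_i,\qquad g_j\leftarrow g_j-K_{ij}\Delta. \tag{4}
$$

The sub-problem is strictly convex, so its solution is the unique feasible move that leaves $\psi_i=0$. We assume exact arithmetic throughout.

Lin [8, Theorem IV.5] showed that every limit point of this method is optimal. His proof follows the method through $l$ consecutive iterations and allows each of them a gradient change of order $1/l$ times the violation. It gives no iteration count. Making it quantitative leads to a bound cubic in $l$, and one might expect a better argument to remove two of these powers. We show that two can be removed for $r=2$, exactly one for $r=3$, and none for $r\ge4$.

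The closest quantitative result we know is by Karimireddy et al. [5], for greedy coordinate descent on a box. This covers two classes. They charge each step that is cut short by a bound to a step with guaranteed progress, and our two-class upper bound adapts that idea. With an equality constraint, short steps can follow one another. Ramesh et al. [10] discuss this obstacle for binary SVM with a bias, and the swap steps of pairwise Frank-Wolfe methods [6] raise a similar one. Rates are also known for other selections: rate certifying [4], [9], random [7], and cyclic [2], [12]. We are not aware of a published matching upper and lower bound for the method above with $r\ge3$.

Our cubic example was motivated by the slowly rotating iterates with which Sun and Ye [11] separate cyclic from random coordinate descent. Their order of updates is prescribed. Here the greedy rule must be made to produce the slow order itself.

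Section II states both bounds and proves the upper one. Section III shows how to steer the method from zero to a prescribed state. Sections IV and V construct the slow runs, and Section VI discusses consequences and limitations.

## II. Main Results on the Number of Iterations

**Theorem II.1** *Let $c\ge1$, $0<\epsilon\le1$, and $CK_{ii}\le c$ for all $i$. From $\alpha=0$, with any tie-breaking, (3) holds after at most $36cl^3/\epsilon$ iterations. If also $CK_{ii}\ge1/c$ for all $i$, the number of iterations is at most $130cl/\epsilon$ for $r=2$, and at most $460cl^2/\epsilon$ for $r=3$.*

All violations equal one at $\alpha=0$, so the first selection is a tie. In the next theorem example 1 wins it. Later ties may be broken arbitrarily.

**Theorem II.2** *For each $r\ge2$ there are positive constants $\gamma,l_0,c_0$ with the following property. For all $l\ge l_0$ and $c\ge c_0$, there is a problem (1) with $1/c\le CK_{ii}\le c$ for all $i$, on which the run from $\alpha=0$ satisfies*

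$$
\max_i\psi_i\ge1\quad\text{and}\quad f(\alpha)-f^*\ge\gamma Cl
$$

*throughout its first $\gamma\,c\,l^{\min(r-1,3)}$ iterations.*

Replacing $(K,C,\alpha)$ by $(CK,1,\alpha/C)$ preserves the scores. In the rest of this section we therefore take $C=1$.

**Lemma II.3** *Let $0<\tau\le1$. Consider $N$ consecutive iterations whose selected violations are at least $\tau$, and which together decrease $f$ by at most $2l\tau$. Under the respective assumptions of Theorem II.1,*

$$
N\le 18cl^3/\tau\ \ (\text{any } r),\qquad N\le65cl/\tau\ \ (r=2),\qquad N\le230cl^2/\tau\ \ (r=3).
$$

**Proof:** Suppose iteration $k$ adds $\Delta$ to $p_i$ and produces the score vector $\hat g_i$. The new mass lies on maximizers of $\hat g_i$, so the decrease of $f$ is

$$
\delta_k=\tfrac12K_{ii}\|\Delta\|^2+\hat g_i^T\Delta
=\tfrac12K_{ii}\|\Delta\|^2+\sum_mp_i^m\bigl(\max_{m'}\hat g_i^{m'}-\hat g_i^m\bigr), \tag{5}
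$$

where $p_i$ is the old mass. Put $d_k=\sqrt{2cK_{ii}}\,\|\Delta\|$. Then $\delta_k\ge d_k^2/(4c)$. By (4), the difference between two scores of any example changes by at most $d_k$.

Divide the iterations into windows of length $l+1$ and a shorter remainder. In each window some example is selected twice. Between two successive selections its mass is fixed, while its violation rises from zero to at least $\tau$. Thus every window contains at most $l$ iterations for which

$$
\sum_k d_k\ge\tau. \tag{6}
$$

By the Cauchy-Schwarz inequality, each window decreases $f$ by at least $\tau^2/(4cl)$. Hence $N\le(l+1)(8cl^2/\tau+1)\le18cl^3/\tau$.

Now assume $K_{ii}\ge1/c$. Call iteration $k$ *light* if $\delta_k<\tau^2/(16c)$. At most $32cl/\tau$ iterations are not light. In a light iteration $d_k<\tau/2$, so $\|\Delta\|<1/2$. Moreover, a lowest-scoring class with positive mass stays more than $\tau/2$ below the maximum, and is therefore emptied. By (5), the mass $u_k>0$ that it held satisfies

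$$
u_k\le2\delta_k/\tau<1/8. \tag{7}
$$

For $r=2$, a light iteration leaves all the mass on one class. By (7), the next selection of that example cannot be light. Hence $N\le64cl/\tau+l$.

For $r=3$, call a light iteration *regular* if the preceding and following selections of the same example are among the $N$ iterations and are both light. At most $96cl/\tau+2l$ iterations are not regular. Let $k$ be regular, and let $k'$ be the following selection of its example. At most two classes carry mass after a light iteration. Thus the masses before and after iteration $k$ have the forms

$$
(1-u_k)e_a+u_ke_b\qquad\text{and}\qquad(1-u_{k'})e_{a'}+u_{k'}e_{b'}.
$$

From (7) and $\|\Delta\|<1/2$ we get $a=a'$. Therefore $\|\Delta\|\le\sqrt2(u_k+u_{k'})$ and $d_k\le2c(u_k+u_{k'})$. By (7), the sum of $d_k$ over regular iterations is at most $16cl$. By (6), at most $16cl/\tau$ windows consist entirely of regular iterations. Hence

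$$
N\le(l+1)(112cl/\tau+2l+1)\le230cl^2/\tau.\qquad\blacksquare
$$

**Proof of Theorem II.1:** Convexity gives

$$
f(\alpha)-f^*\le\sum_i\bigl(\max_mg_i^m-p_i^Tg_i\bigr)\le l\max_i\psi_i. \tag{8}
$$

Put $\tau_j=2^j\epsilon$. For $j\ge1$, the iterations that begin with $l\tau_j<f-f^*\le2l\tau_j$ satisfy Lemma II.3 with $\tau=\tau_j$, by (8). Such iterations exist only if $\tau_j<1$. The remaining iterations before termination satisfy the lemma with $\tau=\epsilon$. Summing and using $\sum_{j\ge0}1/\tau_j=2/\epsilon$ gives the result. ■

The proof indicates why four classes are different. A small mass can pass back and forth between two classes, causing a large violation each time. With two further classes, the same example can also make a much larger move between nearly tied scores, and that move decreases $f$ only quadratically.

## III. Reaching a Prescribed State

We will design the slow runs on a set of *core* examples in a Euclidean space $E$. A *state* consists of their masses and of arbitrary weights $w_1,\dots,w_r\in E$. Scores are given by the first formula of (2), and updates by (4). We identify weights that differ by a vector common to all classes, since they give the same run.

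The following lemma produces such a state from $\alpha=0$. In the enlarged problem, the core weights are the projections of the actual weights onto $E$.

**Lemma III.1** *Given $r$ and $B\ge1$, the following holds for all $C\ge C_0(r,B)$. Take $n$ core examples with $1\le K_{ii}\le B$, and a state with $\|w_m\|\le B$ and $p_i^{y_i}\ge C-2$. Suppose that whenever $p_i\ne Ce_{y_i}$, every core example $j\ne i$ satisfies*

$$
\bigl(y_j=y_i\ \text{ and }\ 0\le K_{ij}<K_{ii}\bigr)\quad\text{or}\quad|K_{ij}|\le(1-1/B)K_{ii}. \tag{9}
$$

*Then for every $l\ge6rn$ we can add $l-n$ examples, with $1/(4C)\le K_{ii}\le1$, and number one of them first, so that:*

1. *The run from zero reaches the given state, with maximal violation at least one on the way.*
2. *Afterwards only core examples are selected, as long as the core weights have norm at most $B$ and some core violation exceeds one.*

**Proof:** Constants in this proof depend only on $r$ and $B$. The *range* of a vector is its largest entry minus its smallest.

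*Forcing one move.* Let $i$ satisfy (9). Let $\Delta$ be a feasible change of its current mass, and suppose that the range $\Psi$ of $K_{ii}\Delta$ exceeds $\max(r+3,2B)$. Consider the weights

$$
w_m=(\Delta^m-\bar e_i^m/K_{ii})\,x_i. \tag{10}
$$

They give $g_i=K_{ii}\Delta$. A negative entry of $\Delta$ belongs to a class with positive mass, so $\psi_i=\Psi$. The sub-problem makes exactly the move $\Delta$, because this move makes all scores of $i$ equal.

For $j\ne i$, put $\varrho=K_{ij}/K_{ii}$. Then $g_j=\bar e_j-\varrho\bar e_i+\varrho K_{ii}\Delta$. In the two cases of (9), its range is at most $1-\varrho+\varrho\Psi$ and $2+(1-1/B)\Psi$, respectively. Both are less than $\Psi$, so $i$ has the largest core violation. After the move,

$$
w_m=-\bar e_i^mx_i/K_{ii}. \tag{11}
$$

Two forced moves give an example its prescribed mass. The first transfers a large constant $M$ from the label to another class, and the second goes to the target. Both have $\Psi\ge2M-4$.

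We use one *stage* for each forced move. The stage takes the core weights from zero to (10), lets the move occur, and takes them from (11) back to zero. A final stage takes them from zero to the prescribed weights.

Normalize all weights to have sum zero. Each of these transitions is then a batch of $r-1$ operations

$$
w_y\leftarrow w_y+\xi,\qquad w_1\leftarrow w_1-\xi, \tag{12}
$$

one for each $y=2,\dots,r$. During a batch that starts at (11), the weights are multiples of $x_i/K_{ii}$ whose coefficients have absolute sum at most two. Core violations are then at most three. In all batches, and in the situation of assertion 2, the core weights and the vectors $\xi$ have norm at most a constant $\Gamma$.

*Setters.* Each operation $\nu$ of the form (12) will be performed by a new example, called a setter. Give it a priority $\Lambda_\nu$. In a batch starting at (11), use $r+1,r,\dots,3$. In every other batch use $\Lambda+r-1,\dots,\Lambda+1$, where the constant $\Lambda$ exceeds $r+3$ and all core violations occurring in these batches.

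The setter has label $y$ and feature vector

$$
x_\nu=\xi/T+\lambda_\nu\phi_\nu .
$$

All vectors $\phi$ in this proof are orthonormal and orthogonal to $E$. The constant $T$ is at least $\max(10\Gamma^2,\Lambda+r+1)$, so the core weights contribute at most $1/10$ in absolute value to any setter score.

When its stage begins, the setter's score for class 1 will be raised by $\Lambda_\nu$ relative to the other classes. Its violation is at most $6/5$ before this, and is within $1/5$ of $1+\Lambda_\nu$ from then until its selection. Using the scores planned for the moment of selection, choose $\lambda_\nu>0$ so that

$$
\|x_\nu\|^2=(g_\nu^1-g_\nu^y)/(2T).
$$

This gives $1/T\le\lambda_\nu^2\le\|x_\nu\|^2\le1$. Moving mass $T$ from class $y$ to class 1 then ties these two classes above all others. Hence it solves the sub-problem, and it performs (12). The setter's violation afterwards is at most $2/5$.

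*Triggers.* Put $r'=r/(r-1)$. Stage $h$ is started by an example with label 1 and feature vector

$$
x_h=\frac{\phi_h-\phi_{h-1}}{\sqrt{2r'C}}+\sum_{\nu\text{ in stage }h}\frac{\Lambda_\nu}{r'C\lambda_\nu}\phi_\nu,
$$

where $\phi_{h-1}$ is omitted for $h=1$. Suppose this trigger spreads its entire mass evenly over classes $2,\dots,r$. At example $j$, this raises class 1 by $r'CK_{hj}$ relative to the other classes. That amount is $\Lambda_\nu$ at its setters and $-1/2$ at the next trigger. At the trigger itself it is $1+O(1/C)$, or $1/2+O(1/C)$ if $h=1$.

Before its move, the trigger has equal scores on classes $2,\dots,r$. They exceed the score of class 1 by $3/2$, or by one if $h=1$. For large $C$ the even spread therefore solves its sub-problem. Its setters later change its scores by only $O(1/C)$, so its violation remains below one.

Number the first trigger as example 1. Between stages, the next trigger has violation $3/2$ and every other violation is at most $6/5$. Within a stage, the priorities enforce the planned order. This proves assertion 1.

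At most $n+(2n+1)(2r-1)\le6rn$ examples have been used. Fill the remaining places with unit vectors orthogonal to everything else. Their violations equal one, while those of all used setters and triggers are smaller. This proves assertion 2. ■

The cores below have $\Theta(n)$ examples and admit a constant $B$. To deduce Theorem II.2, take $n$ to be a suitable fixed fraction of $l$, up to rounding, and take $C\in[c/(2B),c/B]$. The diagonal conditions then hold for large $c$. Since $f$ decreases, a lower bound on $f-f^*$ during the core run also holds before it.

## IV. Two and Three Classes

**Proof of Theorem II.2 for $r=2$:** No preparation is needed here. Take $C=c$ and $x_i=1$ for all $i$, and divide the labels as evenly as possible. With $v=(w_1-w_2)/2$, the scores are $(v,1-v)$ for label 1 and $(1+v,-v)$ for label 2.

By induction, $|v|\le1/2$ and each iteration moves mass at most one away from a label. For $C\lfloor l/2\rfloor/2$ iterations, each of the two groups therefore keeps a total mass of at least $C\lfloor l/2\rfloor/2$ on its label. The violations $1-2v$ and $1+2v$ are both present, and one of them is at least one. Moving this much mass in both groups would preserve the weights and decrease $f$ by $C\lfloor l/2\rfloor$. ■

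For three classes we insert $n$ almost useless iterations after each such move.

**Proof of Theorem II.2 for $r=3$:** Let $\phi,\phi',\phi_1,\dots,\phi_n$ be orthonormal. The core has $2n$ *drivers* with feature vector $\phi$, half with label 2 and half with label 3. It also has $n$ *followers* with label 1 and

$$
x_j=(3-j/n^2)\phi+\phi'+\phi_j,\qquad j=1,\dots,n.
$$

Write $\sum_jx_j=X_0\phi+X_\perp$ with $X_\perp\perp\phi$, and put

$$
\mu=n^{-2},\qquad U_0=\tfrac12(\phi+\mu X_\perp),\qquad U_j=U_{j-1}-\mu x_j,\qquad t_j=\langle x_j,U_j\rangle .
$$

Then $t_j=3/2+O(1/n)$. Hence there is a vector $Z=-\phi+\frac{11}2\phi'+\sum_jO(1/n)\phi_j$, of bounded norm, with $\langle x_j,Z\rangle=1+t_j$ for all $j$.

The weights will always have the form $(Z,U,-U)$. Put $v=\langle\phi,U\rangle$ and $b_j=\langle x_j,U\rangle$. Up to a common shift for each example, the scores are

$$
(t_j,b_j,-b_j),\qquad(0,v,1-v),\qquad(0,1+v,-v)
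$$

for follower $j$, a driver with label 2, and a driver with label 3, respectively.

Start with $U=U_0$ and with mass $\mu$ on class 3 at every follower. All other mass is on the labels. Choose $C$ to be a multiple of $z=1-\mu X_0=1-O(1/n)$. For large $n$ the second alternative of (9) holds at every follower, so Lemma III.1 applies.

Suppose followers $1,\dots,j-1$ have moved their mass $\mu$ from class 3 to class 2, so that $U=U_{j-1}$. Their violations are $O(1/n)$, and those of the drivers are at most two. A follower $j'\ge j$ has $b_{j'}>t_{j'}$, because all inner products between followers are positive. Its violation is therefore $2b_{j'}=3+O(1/n)$. Furthermore,

$$
b_{j'}=(3-j'/n^2)v+\langle\phi',U\rangle+\mu/2
$$

is strictly decreasing in $j'$. Thus follower $j$ is selected. Moving its mass $\mu$ to class 2 gives $b_j=t_j$ and solves its sub-problem.

After all the followers have moved, $v=1/2-\mu X_0$. The largest violation is now $2-O(1/n)$, attained by the drivers with label 3 that still have mass on their label. Whichever is selected moves mass $z$ to class 2, giving $U=-U_0$. The weights and followers are now in their initial configuration with classes 2 and 3 exchanged.

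These rounds of $n+1$ iterations repeat, and the two groups of drivers move alternately. During the first $\lfloor nC\rfloor$ rounds, each group keeps a total mass of at least $nC/3$ on its label. As in the two-class case, $f-f^*\ge2nC/3$. This gives $\Omega(Cn^2)$ iterations with the required properties. ■

## V. Four or More Classes

In the previous example, each round ends with a move that decreases $f$ by a constant. We now eliminate such moves. Two weight vectors will rotate slowly, and each will cause the violations that keep the other one moving.

### A. The construction

Write $\mathrm i=\sqrt{-1}$ and fix

$$
L=100,\quad q=Le^{3\pi\mathrm i/4},\quad\beta=\frac{5\pi}{12},\quad\rho=\frac1{2\cos\beta}=2\sin\beta,\quad\kappa=5L^2+1 .
$$

Let $n$ be a large multiple of 24, and put

$$
\theta=2\pi/n,\qquad\omega=e^{\mathrm i\theta},\qquad\sigma=\theta/2,\qquad\lambda=\sigma L/\sqrt2,\qquad\mu=\theta^3 .
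$$

The feature space is $\mathbb R^2\oplus\mathbb C^2$, with the real inner product $\operatorname{Re}(x^*y)$ on $\mathbb C^2$. Let $\phi_A,\phi_B$ be the standard basis of $\mathbb R^2$.

There are two types of examples. Type $A$ has *main* classes $(1,2)$ and *spare* classes $(3,4)$. For type $B$ these roles are exchanged. Write $X'$ for the type other than $X$. The $4n$ core examples are

$$
x_{X,S,j}=2L\phi_X+\omega^j(R_X+SP_X),\qquad X\in\{A,B\},\quad S=\pm1,\quad j\in\mathbb Z_n. \tag{13}
$$

The label is the first main class if $S=1$, and the second if $S=-1$. We take $P_A=(1,0)$ and $P_B=(\eta,1)$. The parameters $\eta\in\mathbb C$ and $R_A,R_B\in\mathbb C^2$ will be chosen below.

The weights have the form

$$
(w_1,w_2,w_3,w_4)=(Z+U_A,\ Z-U_A,\ -Z+U_B,\ -Z-U_B),
$$

with $Z\in\mathbb R^2$ fixed. For an example $x$ of type $X$ and sign $S$, put

$$
a=\langle x,U_X\rangle-S/2,\qquad b=\langle x,U_{X'}\rangle .
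$$

Relative to the mean of its main scores, its main and spare scores are

$$
(a,\,-a)\qquad\text{and}\qquad(-t_X+b,\ -t_X-b). \tag{14}
$$

The two coordinates of $Z$ set $t_A$ and $t_B$ independently. We choose

$$
t_A=t=\rho L(\sqrt3+1)/4,\qquad t_B=t+\lambda/6. \tag{15}
$$

The vectors $U_X$ will stay bounded. For $m\ge5$, let $w_m$ be a large negative constant times $\phi_A+\phi_B$. These classes then carry no mass and never have the highest score, so we ignore them.

The intended run consists of rounds $\nu=0,1,2,\dots$. Each round has eight *events* $(X,S,s)$, in the order

$$
\begin{gathered}
(A,+,-),\ (A,-,-),\ (B,-,+),\ (B,+,+),\\
(A,-,+),\ (A,+,+),\ (B,+,-),\ (B,-,-).
\end{gathered}\tag{16}
$$

Event $(X,S,s)$ in round $\nu$ updates the example $(X,S,\nu-5sn/24)$. It moves the signed amount

$$
z_{X,S,s}=-s\theta(Su_X+v_X)+S\theta d_X \tag{17}
$$

from the first main class to the second, where $u_X,v_X,d_X$ are real parameters. It also moves a mass $\mu$ from the first spare class to the second if $s=-1$, and back if $s=1$. Its effect is

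$$
U_X\leftarrow U_X+z_{X,S,s}\,x,\qquad U_{X'}\leftarrow U_{X'}-s\mu x. \tag{18}
$$

Initially each example has mass one on the main class that is not its label, and mass $\mu$ on the spare class that its first event empties. The rest is on its label. By (14), an event that leaves both main masses positive solves its sub-problem if immediately afterwards

$$
a=0,\qquad b=st_X. \tag{19}
$$

It remains to specify the initial $U_X$. Its $\mathbb R^2$ part is $b_0\phi_{X'}/(2L)$, where $b_0=\rho L(\sqrt3-1)/4$. By (17) and (18), this part has zero net change in every round. Its $\mathbb C^2$ part is the vector $Y_X$ for which $(\omega-1)Y_X$ equals the total $\mathbb C^2$ increment of $U_X$ in round zero. At the start of round $\nu$ this part is then $\omega^\nu Y_X$. Thus every round is a rotation of round zero.

### B. The events solve their sub-problems

**Lemma V.1** *For all sufficiently large $n$, the parameters can be chosen within $O(\theta)$ of*

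$$
u_X=\tfrac12,\qquad v_X=d_X=\eta=0,\qquad R_A=(0,q),\qquad R_B=(q,0) \tag{20}
$$

*so that (19) holds at every event. In each period of $n$ rounds, every example then moves a net mass $\kappa\theta^2/2+O(\theta^3)$ from its label to its other main class.*

**Proof:** It suffices to consider round zero, where (19) gives 16 real equations in 16 real parameters. Regard $\theta$ as a real variable. The equations are smooth near $\theta=0$, because $\theta/(e^{\mathrm i\theta}-1)$ is. At $\theta=0$, summing (17) and (18) gives

$$
Y_X=\zeta_XP_X+\zeta_X'R_X,\qquad\zeta_X=4(u_X\sin\beta-\mathrm i\,d_X\cos\beta),\qquad\zeta'_X=4v_X\sin\beta .
$$

We may use $\zeta_X\in\mathbb C$ and $\zeta_X'\in\mathbb R$ as parameters in place of $u_X,d_X,v_X$. At $\theta=0$ the equations are

$$
\begin{aligned}
\operatorname{Re}\bigl(e^{\mathrm is\beta}(R_X+SP_X)^*Y_X\bigr)&=S/2,\\
\operatorname{Re}\bigl(e^{\mathrm is\beta}(R_X+SP_X)^*Y_{X'}\bigr)&=st-b_0 .
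\end{aligned}\tag{21}
$$

At (20) we have $Y_X=\rho P_X$. The left sides are $S\rho\cos\beta$ and $\rho L\cos(s\beta-3\pi/4)$. The latter equals $\rho L/2$ for $s=1$ and $-\rho L\sqrt3/2$ for $s=-1$. Thus (21) holds.

We show that its Jacobian is nonsingular. Since $\sin2\beta\ne0$, the left sides of (21) are an invertible real-linear function of the eight complex numbers $P_X^*Y_A$, $P_X^*Y_B$, $R_X^*Y_A$, $R_X^*Y_B$. Denote a variation of the parameters by dots. At (20), the variations of $P_A^*Y_A$, $P_B^*Y_B$, $P_A^*Y_B$ and $P_B^*Y_A$ are

$$
\dot\zeta_A,\qquad\dot\zeta_B,\qquad\rho\dot\eta+q\dot\zeta_B',\qquad\rho\overline{\dot\eta}+q\dot\zeta_A' .
$$

If these vanish, then $q\dot\zeta_B'=\bar q\dot\zeta_A'$. The numbers $q$ and $\bar q$ are linearly independent over $\mathbb R$, so $\dot\zeta_A'=\dot\zeta_B'=\dot\eta=0$. Hence $\dot Y_A=\dot Y_B=0$. The other four variations are then $\rho\dot R_X^*P_A$ and $\rho\dot R_X^*P_B$, which vanish only if $\dot R_A=\dot R_B=0$. The implicit function theorem proves the first assertion.

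For the second, note that a round preserves $\|U_X\|^2$. An event of type $X$ with amount $z$ changes this quantity by

$$
2z\langle x,U_X+zx\rangle-z^2\|x\|^2=Sz-z^2\|x\|^2,
$$

where we used (19). An event of the other type changes it by $O(\mu)$. We have $|z|=\sigma+O(\theta^2)$ and $\|x\|^2=\kappa+O(\theta)$. Summing over a round therefore gives $4\theta d_X=\kappa\theta^2+O(\theta^3)$. By (17), the net mass leaving the label in a period is $2\theta d_X$. ■

### C. The events have the largest violation

**Lemma V.2** *For all sufficiently large $n$, and as long as all main masses are positive, the example scheduled by (16) has a strictly larger violation than every other core example.*

**Proof:** Fix the moment just before an event, which we call the current event. Consider any example, let $(X,S,s)$ be its next event, and put $D=t_X-sb$. By (14), its occupied spare class has score $D-2t_X$ and its empty spare class has score $-D$. Its violation is

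$$
\psi=\max(|a|,\,-D,\,D-2t_X)+\max(|a|,\,2t_X-D). \tag{22}
$$

For the current example, of type $X_0$ say, (19) gives $|a|=\sigma\kappa+O(\theta^2)$ and $D=O(\mu)$. Its violation is therefore

$$
\psi_0=2t_{X_0}+\sigma\kappa+O(\theta^2)>2t. \tag{23}
$$

Now take a different example, whose next event is $J\ge0$ rounds ahead.

*Distant events.* Put $\tau=J\theta$. Then $\tau\le5\pi/6$ if $s=1$, and $\tau\le7\pi/6$ if $s=-1$. By Lemma V.1, uniformly in $J$,

$$
a=S\rho\bigl(\cos(s\beta-\tau)-\cos\beta\bigr)+O(\theta),\qquad D=\rho LG_s(\tau)+O(\theta),
$$

where

$$
G_+(\tau)=\cos\tfrac\pi3-\cos(\tfrac\pi3+\tau),\qquad G_-(\tau)=\cos\tfrac\pi6-\cos(\tfrac\pi6+\tau).
$$

On the stated intervals,

$$
\tau/3\le G_s(\tau)\le1+\sqrt3/2 .
$$

To see the lower bound, note that each function starts at zero with slope at least $1/2$, is first convex and then concave, and ends at $(1+\sqrt3)/2>7\pi/18$.

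Consequently there is a constant $J_0$ such that $J\ge J_0$ implies $D>0$ and

$$
|a|+2t_X-D\le2t-\rho(L/3-1)J\theta+O(\theta)<2t .
$$

The other possible values of (22) are at most $2\rho+\rho L/2+O(\theta)<2t$. Thus $\psi<\psi_0$.

*Near events.* Let $J<J_0$. Consider the interval of events from the current one through the next event of our example, inclusive. Its length is bounded, so we can use the values (20) and ignore the rotation between rounds, at a total error $O(\theta^2)$. We omit this error below, since every comparison has a margin of order $\theta$.

At the end of the interval $a=D=0$. We can therefore recover their present values from the moves in the interval.

The list (16) consists of consecutive *couples* of events, and the types of the couples alternate. The amounts (17) in a couple are $+\sigma$ and then $-\sigma$. A complete couple of type $X$ adds $\pm2\sigma\omega^jP_X$ to $U_X$, so it changes $a$ by at most $2\sigma$. Incomplete couples of type $X$ contribute at most an initial move $-\sigma$ and a final move $+\sigma$. Inner products within a type lie in $[0,\kappa]$, so these moves together change $a$ by at most $\sigma\kappa$. If the interval contains $N'$ complete couples of type $X$, then

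$$
|a|\le\sigma\kappa+2\sigma N', \tag{24}
$$

and the first term is absent when no couple of type $X$ is incomplete.

Next we compute $D$, which is the total change of $sb$ during the interval. By (13), an event $(X',\tilde S,\tilde s)$ contributes

$$
-s\tilde s\,\sigma L\Bigl[\cos\bigl((s-\tilde s)\beta-\tfrac{3\pi}4\bigr)+S\tilde S\cos\bigl((s-\tilde s)\beta+\tfrac{3\pi}4\bigr)\Bigr].
$$

The table lists these contributions in units of $\lambda$. Each row runs backwards through the events of type $X'$ preceding the given event, and continues with period four.

| Next event | 1st | 2nd | 3rd | 4th |
|---|---|---|---|---|
| $(A,+,-)$ | $0$ | $2$ | $\sqrt3$ | $-1$ |
| $(A,-,-)$ | $2$ | $0$ | $-1$ | $\sqrt3$ |
| $(B,-,+)$ | $\sqrt3$ | $1$ | $0$ | $2$ |
| $(B,+,+)$ | $1$ | $\sqrt3$ | $2$ | $0$ |
| $(A,-,+)$ | $0$ | $2$ | $\sqrt3$ | $1$ |
| $(A,+,+)$ | $2$ | $0$ | $1$ | $\sqrt3$ |
| $(B,+,-)$ | $\sqrt3$ | $-1$ | $0$ | $2$ |
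| $(B,-,-)$ | $-1$ | $\sqrt3$ | $2$ | $0$ |

Let $N$ be the number of events of type $X'$ in the interval, and let $\Sigma_N$ be the sum of the first $N$ entries of the row. Then $D=\lambda\Sigma_N$. Since $a$ and $D$ are $O(\theta)$, (22) becomes

$$
\psi=2t_X+\max(|a|-D,\,-2D). \tag{25}
$$

Every row has sum at least $1+\sqrt3$. Inspection shows that $\Sigma_N\ge\max(0.7,N/5)$ for all $N\ge1$, except for $N=1$ in rows 1, 5 and 8. Outside these exceptions, (15), (23), (24) and $N'\le2N$ give

$$
\psi-\psi_0\le\frac\lambda3+4N\sigma-\lambda\Sigma_N\le4N\sigma-\frac{\lambda N}{10}<-3N\sigma .
$$

Three cases remain.

1. If $N=0$, our event is the second member of the current couple. Then $D=0$ and $|a|\le2\sigma$, so $\psi-\psi_0\le(2-\kappa)\sigma<0$.
2. If $N=1$ in row 1 or 5, the current event has type $B$, and $D=N'=0$. Hence $\psi-\psi_0\le2t_A-2t_B=-\lambda/3$.
3. If $N=1$ in row 8, the interval consists of one event of type $A$ and one complete couple of type $B$. Then $|a|\le2\sigma$ and $D=-\lambda$. By (25), $\psi-\psi_0\le7\lambda/3-\sigma\kappa<0$. ■

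**Proof of Theorem II.2 for $r\ge4$:** Two distinct core examples with the same label differ only in $j$, and satisfy the first alternative of (9). For different labels, the inner product has absolute value at most $\kappa-2+O(\theta)$, while the squared norms are $\kappa+O(\theta)$. The weights stay bounded. Thus Lemma III.1 applies with a constant bound.

By Lemmas V.1 and V.2, the method follows (16), with maximal violation above $2t>1$, as long as the main masses remain positive. Within a period they vary by $O(\theta)$. Over a full period, each example moves a positive mass of at most $\kappa\theta^2$ away from its label. For large $C$, the run therefore lasts at least $\lfloor C/(2\kappa\theta^2)\rfloor$ periods, during which every label keeps mass at least $C/4$. A period has $8n$ iterations, so there are $\Omega(Cn^3)$ iterations.

Finally, $\sum_{S,j}Sx_{X,S,j}=0$ for each type. Moving mass $C/4$ from the label to the other main class at every core example would thus preserve the weights and decrease $f$ by $nC$. Hence $f-f^*\ge nC$ throughout. ■

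## VI. Conclusions and Discussions

Both scales in the proof of [8, Theorem IV.5] occur in an actual run. In Section V, order $l$ iterations separate two selections of an example. Each iteration changes the gradient by $O(1/l)$ and the objective by $O(1/l^2)$, while the maximal violation stays bounded away from zero. Thus the dependence on $l$ obtained from that argument cannot be improved for $r\ge4$.

The delay comes from the selection rule, so a different stopping test would not remove it. For comparison, the argument of [7] for uniformly random selection runs as follows. Moving a fraction $\chi\in[0,1]$ of an example's mass to its best class is feasible, and solving the sub-problem does at least as well. With $h_k=f(\alpha^k)-f^*$, convexity gives

$$
\mathbb E h_{k+1}\le(1-\chi/l)\,\mathbb Eh_k+\chi^2cC .
$$

For $0<\delta<1$, the choice $\chi=\delta/(2c)$ yields $\mathbb Eh_k\le\delta Cl$ once $k\ge(2cl/\delta)\ln(2/\delta)$. For fixed $\delta<\gamma$, Theorem II.2 shows that largest-violation selection can need $\Omega(l)$ times as many iterations with three classes, and $\Omega(l^2)$ times as many with four.

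Our bounds match in $l$ and $c$ at each fixed tolerance. We have not shown that the factor $1/\epsilon$ is necessary for the standard vectors $\bar e_i$. It is necessary if general constant vectors $\bar e_i$ are allowed, as in the formulation of [8]. Indeed, Theorem II.1 uses these vectors only through $f(0)-f^*\le Cl$. Multiplying $C$ and all $\bar e_i$ in our examples by $\epsilon$ multiplies all iterates and violations by $\epsilon$, which gives the matching bound when $c$ is at least a sufficiently large constant times $1/\epsilon$.

The examples use singular kernels and carefully tuned near-ties, and their constants are far from optimized. They limit what can be guaranteed, and do not describe typical data. Whether the same three exponents occur for kernels with constant diagonal, such as the Gaussian kernel, remains open.
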